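# InsertRank: Sorting-Based Bandit Algorithm for Online Ranking

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the bandit problem of ranking $K$ out of $L$ items when clicks follow an unknown model from the generic class of Gauthier, Gaudel and Fromont (2022). Their algorithm UniRank has regret at most $8U\log T+O(\log\log T)$, where $U$ is a sum of $L-1$ terms, provided that the best items are strictly ordered. With ties, their bound has of the order of $LK$ terms. We propose InsertRank, whose bound has at most $L-1$ terms under arbitrary ties and an explicit polynomial remainder. Without ties, it replaces the constant 8 by 1, and we prove that no algorithm admits a smaller universal constant. A variant, still generic and polynomial-time, attains the exact optimal constant of the cascade model without knowing that users follow it.

## 1 Introduction

An online recommender repeatedly displays $K$ of its $L$ items and observes which ones are clicked. Clicks depend on the items and on their positions, through a *click model* such as the position-based model (PBM) or the cascade model (CM). Since the true model is rarely known, one wants *generic* algorithms, which learn under a whole class of models.

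To our knowledge, the best logarithmic guarantee for an efficient generic algorithm is Theorem 5.1 of Gauthier et al. (2022), for UniRank. Our contribution is an algorithm, InsertRank, and a variant, InsertRank+, which improve this guarantee in four ways.

1. **Ties.** The regret has one logarithmic term per item, even when items are equally attractive. The factor $LK$, previously believed necessary in this case, disappears.
2. **Constant.** Under the hypotheses of UniRank's theorem, the coefficient of $\log T$ is divided by at least 8. The resulting universal constant is optimal.
3. **Remainder.** Our lower-order terms are polynomial in $L$ and in an inverse gap. The analysis of UniRank sums its lower-order terms over exponentially many partitions.
4. **Adaptation to the model.** On CM and on the classical multiple-play bandit, InsertRank+ matches the lower bound for algorithms that know the model. On CM, the gain over UniRank's coefficient can be exponential in $K$.

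Neither algorithm needs the horizon, and both use $O(L)$ arithmetic operations per iteration.

Section 2 reviews earlier work and Section 3 gives the setting. Section 4 describes the algorithms and Section 5 states the guarantees, which are proved in the appendix.

## 2 Related Work

Table 1 compares the closest results.

*Table 1. Upper bounds on the coefficient of $\log T$. The quantity $U$ is defined in (2), $\Delta$ is an attractiveness gap, and $\Pi=\prod_{k<K}(1-\theta_k)$. Sums range over the items with $\theta_j<\theta_K$.*

| Algorithm | Strictly ordered best items | PBM with ties | CM |
|---|---|---|---|
| UniRank | $8U$ | $O(LK/\Delta)$ | $16\sum_j\frac{\theta_K+\theta_j}{\theta_K-\theta_j}$, without ties |
| InsertRank+ | $U$ | $4L/\Delta$ | $\Pi\sum_j\frac{\theta_K-\theta_j}{\mathrm{kl}(\theta_j,\theta_K)}$, optimal |

Generic algorithms start with BatchRank (Zoghi et al., 2017). TopRank (Lattimore et al., 2018) has regret $O(LK/\Delta\,\log T)$ and introduces the randomized click difference that we use. BubbleRank (Li et al., 2019) and KL-UCB-BR (Shiino et al., 2023) improve a base list by exchanging neighbors. UniRank shows that $L-1$ comparisons around the best list suffice in the absence of ties, and we use the same comparisons. Karnin (2016) exploits the related principle that verifying a candidate is cheaper than finding it.

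For known models, optimal constants are due to Anantharam et al. (1987) for multiple plays, Combes et al. (2015) for CM, and Komiyama et al. (2017) for PBM. The idea of choosing the position at which an item is explored comes from Combes et al. (2015) and Lagrée et al. (2016).

General methods for structured bandits attain the lower bound of Graves and Lai (1997) under regularity conditions (Combes et al., 2017; Dong and Ma, 2022; Wagenmaker and Foster, 2023). Here they would optimize over one variable per list. They also assume a unique optimal list, which fails under ties among the best items and in every CM with $K\ge2$. The probe of Section 4 follows their pattern of estimating first and then running a cheap test.

## 3 Learning to Rank from Click Feedback

A *recommendation* is a list $a=(a_1,\dots,a_K)$ of distinct items of $[L]=\{1,\dots,L\}$. A problem $\nu$ assigns to each recommendation a law $\nu_a$ on $\{0,1\}^K$. At iteration $t$, the algorithm displays $a(t)$ and observes a fresh click vector drawn from $\nu_{a(t)}$. Clicks within one iteration may be dependent. We write $c_i$ for the click on item $i$, with $c_i=0$ if $i$ is not displayed.

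Let $\rho(a,k)$ be the click probability at position $k$. Put $\mu_a=\sum_k\rho(a,k)$ and $\Delta_a=\max_b\mu_b-\mu_a\le K$. The regret is
$$R(T)=\mathbb E\sum_{t=1}^T\Delta_{a(t)}.$$
We write $\mathrm{kl}$ for the Bernoulli Kullback–Leibler divergence. An algorithm is *consistent* on a class if $R(T)=o(T^\zeta)$ for every $\zeta>0$ and every problem of the class.

### 3.1 Modeling Assumptions

We use the three basic assumptions of Gauthier et al. (2022).

**Assumption 3.1 (Weak order).** There is an unknown function $g:[L]\to\mathbb R$. We write $i\succ j$ if $g(i)>g(j)$, and $i\sim j$ if $g(i)=g(j)$.

A recommendation is *compatible* if $g(a_1)\ge\dots\ge g(a_K)\ge g(j)$ for every undisplayed $j$.

**Assumption 3.2 (Optimal reward).** Every compatible recommendation has $\Delta_a=0$.

Suppose that $a$ displays $i$ or $j$. Let $(i,j)\circ a$ be the list obtained by exchanging the two items, or by substituting one for the other if only one is displayed. When a fair coin chooses between $a$ and $(i,j)\circ a$, define
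$$\tilde\delta_{i,j}(a)=\mathbb P(c_i\ne c_j),\qquad \tilde\Delta_{i,j}(a)=\mathbb E[c_i-c_j\mid c_i\ne c_j].$$

**Assumption 3.3 (Identifiability).** If $i\succ j$ and $a$ displays $i$ or $j$, then $\tilde\delta_{i,j}(a)>0$ and $\tilde\Delta_{i,j}(a)>0$.

Nothing is assumed about the click difference of tied items. It may be nonzero, and its sign may depend on $a$.

**Illustration 3.1 (PBM).** Clicks are independent, with $\rho(a,k)=\kappa_k\theta_{a_k}$, $\theta_i\in(0,1)$ and $1\ge\kappa_1\ge\dots\ge\kappa_K>0$. If $i$ and $j$ are at positions $k$ and $l$, with $\kappa_l=0$ for an undisplayed item, then
$$2\tilde\delta_{i,j}\tilde\Delta_{i,j}=(\kappa_k+\kappa_l)(\theta_i-\theta_j),\qquad 2\tilde\delta_{i,j}\le(\kappa_k+\kappa_l)(\theta_i+\theta_j).\tag{1}$$
The assumptions hold with $g(i)=\theta_i$.

**Illustration 3.2 (Cascade family).** The user reads the list from the top and clicks on item $i$ with probability $\theta_i\in(0,1)$. After each click she leaves with probability $\xi$. The case $\xi=1$ is CM, and $\xi=0$ is the classical multiple-play bandit. Appendix D checks the assumptions.

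## 4 InsertRank Algorithm

InsertRank maintains a recommendation $a$, the *leader*. In each phase it runs one pass of insertion sort from the leader, and then displays the result for a long time.

For $j\ne a_1$, let $\mathrm{pred}_a(j)$ be the item just above $j$ in $a$, or $a_K$ if $j$ is undisplayed. Phase $n$ uses the parameters
$$\tau_n=2^{n(n+1)/2},\qquad A_n=KL\,2^{n+3},\qquad B_n=A_n\tau_{n+1}.$$

**Algorithm 1: InsertRank**

```
a ← (1,…,K)
for phase n = 1,2,…
    (j_1,…,j_K) ← a;  let j_{K+1},…,j_L be the other items
    for j = j_2,…,j_L
        while j ≠ a_1
            i ← pred_a(j)
            compare the incumbent i with the challenger j
            if the outcome is "swap" then a ← (i,j)∘a
            else leave the while loop
    display a for τ_n iterations
```

**Duel.** In InsertRank, a comparison is a *duel* on fresh data. At each iteration, a fair coin chooses whether to display $a$ or $(i,j)\circ a$. Let $u$ and $v$ count the iterations of this duel at which $c_i-c_j$ equals $+1$ and $-1$ respectively. After each iteration, update the mixture likelihood ratio (Robbins, 1970)
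$$W=\frac{2^{u+v}\,u!\,v!}{(u+v+1)!}.$$
The duel returns *keep* if $u>v$ and $W\ge A_n$. It returns *swap* if $v>u$ and $W\ge B_n$. If neither has happened after $\tau_n$ iterations, it returns *keep*.

**Remark 4.1 (Unequal thresholds).** At time $t\approx\tau_n$, a swap needs evidence of order $\log t$, while a keep needs only about $\log(\tau_n/\tau_{n-1})$. A wrong leader must survive every phase, so these small amounts of evidence add up. No statistic passes from one phase to the next. Nothing is therefore lost when tied items change places.

**Probe.** In InsertRank+, a comparison with an undisplayed challenger $j$ begins with a *probe*. If the probe succeeds, the outcome is *keep*. Otherwise the duel is run.

For $p\in[K]$, let $a^p$ be the list $a$ with its last item $i$ moved up to position $p$, the other items keeping their order. Put
$$b^p=(i,j)\circ a^p,\qquad\alpha_p=\rho(a^p,p),\qquad\beta_p=\rho(b^p,p).$$
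With $s=n^{-1/8}$ and $m=\lceil s^{-7}\rceil$, the probe has three steps.

1. Display each of these $2K$ lists $m$ times, which gives empirical means $\hat\alpha_p$, $\hat\beta_p$ and $\hat\mu_b$. Note that $a^K=a$. Set
$$\alpha_p^-=\hat\alpha_p-2s^3,\quad\beta_p^+=\hat\beta_p+2s^3,\quad y_p=\alpha_p^--s,\quad\Delta_b^+=|\hat\mu_a-\hat\mu_b|+2Ks^3.$$
2. Call $p$ *admissible* if $y_p\ge\beta_p^++s$. If position $K$ is not admissible, fail. Otherwise choose an admissible $p$ minimizing
$$\phi_p=\frac{\Delta^+_{a^p}}{2s^2}+\frac{\Delta^+_{b^p}}{\mathrm{kl}(\beta_p^+,y_p)}.$$
3. Display $a^p$ another $m+\lceil\log(A_n)/(2s^2)\rceil$ times, and $b^p$ another $m+\lceil\log(A_n)/\mathrm{kl}(\beta_p^+,y_p)\rceil$ times. Succeed if the new click frequency at position $p$ is at least $\alpha_p^-$ for $a^p$ and at most $\beta_p^+$ for $b^p$.

## 5 Theoretical Analysis

The analysis has two parts. First, the phases with an incompatible leader have bounded total cost. Second, in every other phase each item takes part as challenger in at most one costly duel, and these costs telescope over the phases.

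When $i\succ j$, the information per iteration of a duel is
$$I_{i,j}(a)=\tilde\delta_{i,j}(a)\,\mathrm{kl}\Big(\tfrac{1+\tilde\Delta_{i,j}(a)}2,\tfrac12\Big)\ \ge\ \tfrac12\,\tilde\delta_{i,j}(a)\tilde\Delta_{i,j}(a)^2,$$
by Pinsker's inequality. Let $\mathcal A_j$ be the set of compatible $a$ with $j\ne a_1$ and $\mathrm{pred}_a(j)\succ j$. For $a\in\mathcal A_j$ and $i=\mathrm{pred}_a(j)$, put
$$\Gamma_j(a)=\frac{\Delta_{(i,j)\circ a}}{2I_{i,j}(a)},\qquad C=\sum_{j=1}^L\max_{a\in\mathcal A_j}\Gamma_j(a).$$
An empty maximum is 0, so $C$ has at most $L-1$ nonzero terms.

An item is a *top item* if fewer than $K$ items are strictly more attractive. Let $\gamma\in(0,1]$ be the minimum of $\tilde\delta_{i,j}(a)\tilde\Delta_{i,j}(a)^2$ over top items $i$, items $j\prec i$, and lists $a$ displaying $i$ or $j$. If all items are tied, set $\gamma=1$. Note that $\Gamma_j(a)\le K/\gamma$.

We call the order *strict* if, after relabeling, $1\succ\dots\succ K\succ j$ for all $j>K$. In this case, with $a^*=(1,\dots,K)$ and $\ell=\min(k-1,K)$, UniRank's bound is $8U\log T+O(\log\log T)$, where
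$$U=\sum_{k=2}^L\frac{\Delta_{(\ell,k)\circ a^*}}{\tilde\delta_{\ell,k}(a^*)\,\min_a\tilde\Delta_{\ell,k}(a)^2}.\tag{2}$$

**Theorem 5.1 (Regret of InsertRank under a weak order).** *Under Assumptions 3.1–3.3, for every $T\ge1$,*
$$R(T)\le C\Big(\log T+2N\log\frac{64KLN}{\gamma}\Big)+11K^2L\,H\,2^{\sqrt{2\log_2H}},$$
*where $N=1+\sqrt{2\log_2T}$ and $H=\frac{48}\gamma\log\frac{192L}\gamma$. If the order is strict, then $C\le U$.*

The last term is $K^2LH^{1+o(1)}$ and does not depend on $T$. In particular, the regret is bounded when $C=0$.

For InsertRank+, let $\Gamma_j^+(a)=\Gamma_j(a)$ if $a$ displays $j$. Otherwise let
$$\Gamma_j^+(a)=\min_{p\,:\,\Delta_{a^p}=0}\ \frac{\Delta_{b^p}}{\mathrm{kl}(\beta_p,\alpha_p)},$$
where $p=K$ is always allowed. Put $C^+=\sum_j\max_{a\in\mathcal A_j}\Gamma_j^+(a)$.

**Theorem 5.2 (Regret of InsertRank+).** *Under Assumptions 3.1–3.3, we have $C^+\le C$. For every $\varepsilon\in(0,1]$ there is a finite $Q$ such that, for all $T\ge 1$,*
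$$R(T)\le(C^++\varepsilon)\log T+Q.$$
*If all click probabilities are at most $1-\omega$ with $\omega>0$, then $Q$ is bounded by a universal polynomial in $L$, $1/\gamma$, $1/\omega$ and $1/\varepsilon$.*

We now turn to the usual click models, with $\theta_1\ge\dots\ge\theta_L$ and ties allowed.

**Corollary 5.3 (Facing PBM).** *For $\theta_j<\theta_1$, let $\theta_j^+=\min\{\theta_k:k\le K,\ \theta_k>\theta_j\}$, and let $\Delta=\min_j(\theta_j^+-\theta_j)$. Both algorithms satisfy*
$$\limsup_{T\to\infty}\frac{R(T)}{\log T}\le C\le2\sum_{j:\theta_j<\theta_1}\frac{\theta_j^++\theta_j}{\theta_j^+-\theta_j}\le\frac{4L}\Delta.$$

**Corollary 5.4 (Facing the cascade family).** *For every $\xi\in[0,1]$, InsertRank+ satisfies*
$$\lim_{T\to\infty}\frac{R(T)}{\log T}=\prod_{k<K}(1-\xi\theta_k)\sum_{j:\theta_j<\theta_K}\frac{\theta_K-\theta_j}{\mathrm{kl}(\theta_j,\theta_K)}.$$
*No algorithm consistent on this model has a smaller $\liminf$, even if it knows the model and $\xi$.*

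The next result shows that the coefficient $U$ cannot be replaced by $cU$ for any universal $c<1$.

**Theorem 5.5 (Optimality of the constant).** *For all $L=K\ge2$ and $\varepsilon>0$, there is a problem satisfying Assumptions 3.1–3.3 with a strict order and $U>0$, on which every algorithm consistent on the strictly ordered problems has*
$$\liminf_{T\to\infty}R(T)/\log T\ge(1-\varepsilon)U.$$

The upper bounds rest on a deterministic property of insertion sort. Call a comparison a *wrong swap* if $i\succ j$ and its outcome is *swap*. Call it a *missed swap* if $j\succ i$, $j$ is a top item, and its outcome is *keep*.

**Lemma 5.6 (One pass).**

*(a) A phase without wrong or missed swaps ends with a compatible leader.*

*(b) If a phase starts with a compatible leader and has no wrong swap, then the leader stays compatible throughout. Moreover, each item is the challenger in at most one comparison between non-tied items.*

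### 5.1 Discussion

**Remark 5.1 (Ties do not cost a factor $K$).** Gauthier et al. (2022, Remark 5.3) consider $K$ tied items above $L-K$ others. They state that $LK/\Delta\,\log T$ is optimal there, citing Lattimore et al. (2018). The lower bound of that paper is a minimax bound of order $\sqrt{KLT}$, which does not imply this. For such a PBM, Corollary 5.3 gives the coefficient $4(L-K)/\Delta$.

**Remark 5.2 (Gain on CM).** We have $\mathrm{kl}(\theta_j,\theta_K)\ge(\theta_K-\theta_j)^2/(2\theta_K)$. Hence our CM coefficient is at most $\frac18\prod_{k<K}(1-\theta_k)$ times that of UniRank.

**Remark 5.3 (Limitations).** We do not claim that $C^+$ is optimal on every problem, in particular on PBM. The gap $\gamma$ is small when the last positions are rarely seen, and the polynomial in Theorem 5.2 has a large degree. We report no experiments.

## 6 Conclusion

Repeated insertion sort with unequal thresholds learns to rank at the price of one logarithmic term per item, with or without ties. Its universal constant is optimal and its remainder is polynomial. With probes, not knowing the click model costs nothing at first order on the cascade family. Whether a polynomial-time algorithm can be exactly optimal on the whole generic class remains open.

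# Appendix

Appendix A contains the technical lemmas. Appendices B and C prove the upper bounds, Appendix D treats the click models, and Appendix E proves Theorem 5.5. Every statement about a single comparison is conditional on the history at its start. In Appendices A–C, constants in $O(\cdot)$ are universal.

## A Technical Lemmas

### A.1 Proof of Lemma 5.6 (One Pass)

(a) Let $\bar g$ equal $g$ on top items and $-\infty$ elsewhere. Without wrong or missed swaps, every comparison with $\bar g(i)\ne\bar g(j)$ leaves the item of larger value in front.

We claim that, once $j_r$ has been treated:

- the first $\min(r,K)$ positions hold items from $j_1,\dots,j_r$ in non-increasing order of $\bar g$;
- the other items among $j_1,\dots,j_r$ have value at most $\bar g(a_K)$.

This follows by induction on $r$. A challenger passes only items whose value is at most its own, and stops only behind an item whose value is at least its own. An item removed from the list has a value no larger than any item then displayed.

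For $r=L$, the leader holds the $K$ largest values of $\bar g$ in order. There are at least $K$ top items, so the leader is compatible.

(b) With a compatible leader, every comparison has $i\succ j$ or $i\sim j$. Exchanging tied items preserves compatibility. A comparison with $i\succ j$ returns *keep*, which ends the insertion of $j$. ∎

### A.2 Errors and Length of a Duel

Put $z_n=\log(4A_n/\gamma)$.

**Lemma A.1.** *Consider a duel of phase $n$, of length $\sigma$.*

*(a) If $i\succ j$, it returns swap with probability at most $1/B_n$.*

*(b) If $i\succ j$ and $i$ is a top item, then $I_{i,j}(a)\,\mathbb E\sigma\le z_n+\log(2z_n)$.*

*(c) If $j\succ i$, $j$ is a top item and $\tau_n\ge H$, it returns keep with probability at most $2/A_n$.*

*Proof.* Let $X_1,X_2,\dots$ be the i.i.d. values of $c_i-c_j$, extended beyond $\sigma$. After $r$ iterations, the Beta integral gives
$$W=\tfrac12(W^++W^-),\qquad W^\pm=\int_0^1\prod_{t\le r}(1\pm xX_t)\,dx.$$
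If $u\ge v$ then $W^+\ge W$, and if $v\ge u$ then $W^-\ge W$. Since binomial probabilities are at most 1, we also have
$$W=\frac{2^{u+v}}{(u+v+1)\binom{u+v}u}\ge\frac{(1+x)^u(1-x)^v}{r+1}\qquad\text{for all }x\in[-1,1].\tag{3}$$

(a) Here $\mathbb EX_1>0$, so $W^-$ is a nonnegative supermartingale starting at 1. A swap requires $W^-\ge B_n$, and Ville's maximal inequality concludes.

(b) Let $x=\tilde\Delta_{i,j}(a)$ and $S_r=\sum_{t\le r}\log(1+xX_t)$. If $x=1$, then $X_t\ne-1$ almost surely, so $S_r$ is always finite. Its increments have mean $I=I_{i,j}(a)\ge\gamma/2$ and are at most $\log2$.

If $S_r\ge\log(A_n(r+1))$, then $S_r>0$ forces $u>v$, and (3) gives $W\ge A_n$. Hence $S_{\sigma-1}<\log(A_n\sigma)$, and so $S_\sigma\le\log(2A_n\sigma)$. Wald's identity and Jensen's inequality give
$$I\,\mathbb E\sigma\le\log(2A_n)+\log\mathbb E\sigma.$$
Thus $y=I\,\mathbb E\sigma$ satisfies $y\le z_n+\log y$. Since $\log y\le y/2$, we get $y\le2z_n$, and then $y\le z_n+\log(2z_n)$.

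(c) Now $W^+$ is a supermartingale, so a keep through the threshold has probability at most $1/A_n$.

For the time limit, let $x=\tilde\Delta_{j,i}(a)$, $\delta=\tilde\delta_{j,i}(a)$ and $S_r=\sum_{t\le r}\log(1-xX_t)$. By (3), a keep through the time limit requires $S_{\tau_n}<\log(B_n(\tau_n+1))$. Moreover,
$$\mathbb Ee^{-S_1/2}=1-\delta+\delta\,\frac{\sqrt{1+x}+\sqrt{1-x}}2\le1-\frac{\delta x^2}8\le e^{-\gamma/8}.$$
By Markov's inequality, this event has probability at most $\sqrt{B_n(\tau_n+1)}\,e^{-\gamma\tau_n/8}$. It remains to check that $A_n^2B_n(\tau_n+1)\le e^{\gamma\tau_n/4}$.

We have $A_n\le8L^2\tau_n$ and $\tau_{n+1}\le2\tau_n^2$, so $A_n^2B_n(\tau_n+1)\le(4L\tau_n)^6$. Finally, $\tau_n\ge H$ gives
$$\log(4L\tau_n)=\frac{\gamma H}{48}+\log\frac{\gamma\tau_n}{48}\le\frac{\gamma\tau_n}{24}.\qquad∎$$

### A.3 Error and Length of a Probe

**Lemma A.2.** *A probe of phase $n$ lasts $O(Ln^2)$ iterations. If $j\succ i$, it succeeds with probability at most $1/A_n$.*

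*Proof.* An admissible $p$ has $\mathrm{kl}(\beta_p^+,y_p)\ge2s^2$. The length is therefore at most $(2K+2)m+2+s^{-2}\log A_n=O(Ln^2)$.

Let $j\succ i$. Assumption 3.3 applied to $a^p$ gives $\beta_p>\alpha_p$. Condition on Step 1.

- If $\alpha_p\le y_p$, Hoeffding's inequality shows that the frequency for $a^p$ reaches $\alpha_p^-=y_p+s$ with probability at most $1/A_n$.
- Otherwise $\beta_p>y_p$, so $\mathrm{kl}(\beta_p^+,\beta_p)\ge\mathrm{kl}(\beta_p^+,y_p)$. Chernoff's bound shows that the frequency for $b^p$ is at most $\beta_p^+$ with probability at most $1/A_n$. ∎

## B Proof of Theorem 5.1

Call a phase *good* if it starts with a compatible leader and has no wrong swap. Call it *bad* otherwise.

### B.1 Upper Bound on the Weight of Bad Phases

**Lemma B.1.** *For both algorithms,*
$$\sum_{n\ge1}\tau_n\,\mathbb P(\text{phase }n\text{ is bad})\le11H\,2^{\sqrt{2\log_2H}}.$$

*Proof.* Let $\pi_n$ be the probability that phase $n$ starts with an incompatible leader, and let $n_0$ be the first $n$ with $\tau_n\ge H$.

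A phase has at most $KL$ comparisons, so it contains a wrong swap with probability at most $KL/B_n$. For $n\ge n_0$, given its initial leader, it contains a missed swap with probability at most $3KL/A_n$, by Lemmas A.1 and A.2.

By Lemma 5.6, ending with an incompatible leader requires either a wrong swap, or both an incompatible start and a missed swap. Hence, for $n\ge n_0$,
$$\pi_{n+1}\le\frac{KL}{B_n}+\frac{3KL}{A_n}\pi_n.$$
Since $\tau_{n+1}=2^{n+1}\tau_n$, this reads
$$\tau_{n+1}\pi_{n+1}\le2^{-n-3}+\tfrac34\tau_n\pi_n.$$
Therefore $\sum_{n\ge n_0}\tau_n\pi_n\le4(\tau_{n_0}+\frac18)$. We also have $\sum_{n<n_0}\tau_n\le\tau_{n_0}$ and $\sum_n\tau_nKL/B_n\le\frac18$. The sum in the lemma is thus at most $5\tau_{n_0}+1$.

Finally, $\tau_{n_0-1}<H$ gives $n_0\le1+\sqrt{2\log_2H}$. So $\tau_{n_0}=2^{n_0}\tau_{n_0-1}\le2H\,2^{\sqrt{2\log_2H}}$. ∎

### B.2 Final Step

Phase $n$ lasts at most $KL\tau_n$ iterations, each of regret at most $K$. By Lemma B.1, the bad phases contribute at most the last term of the theorem.

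In a good phase the leader is always compatible. Displaying it costs nothing. Duels between tied items also cost nothing, since both their lists are compatible.

Let $Y_{n,j}$ be the regret of the first duel of phase $n$ with challenger $j$ and leader in $\mathcal A_j$, or 0 if there is none. By Lemma 5.6(b), a good phase has regret at most $\sum_jY_{n,j}$. The start of this duel is a stopping time, and each of its iterations has conditional expected regret $\Delta_{(i,j)\circ a}/2$. Lemma A.1(b) gives
$$\mathbb EY_{n,j}\le\max_{a\in\mathcal A_j}\Gamma_j(a)\,\big(z_n+\log(2z_n)\big).\tag{4}$$

Phase $n$ can begin by time $T$ only if $\tau_{n-1}\le T$. The indices with this property satisfy $n\le N$ and $\sum_n(n-1)\log2\le\log T$.

Put $\Lambda=\log(64KL/\gamma)$. Then $z_n=(n-1)\log2+\Lambda\le N\Lambda$, and $\log(2z_n)\le\log N+\Lambda$. Summing (4), the good phases contribute at most
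$$C\big(\log T+N(2\Lambda+\log N)\big),$$
which proves the bound.

If the order is strict, $a^*$ is the only compatible list and $\mathrm{pred}_{a^*}(k)=\min(k-1,K)$. The inequality $2I\ge\tilde\delta\tilde\Delta^2$ then gives $C\le U$. ∎

## C Proof of Theorem 5.2

**Comparison of the constants.** Let $j$ be undisplayed in $a\in\mathcal A_j$, and write $\alpha=\alpha_K$, $\beta=\beta_K$. Using $\log x\le x-1$ twice,
$$2I_{i,j}(a)=(\alpha+\beta)\log\frac{2\alpha}{\alpha+\beta}+\beta\log\frac\beta\alpha\le\alpha-\beta+\beta\log\frac\beta\alpha\le\mathrm{kl}(\beta,\alpha).$$
So $\Gamma_j^+(a)\le\Gamma_j(a)$, and $C^+\le C$.

**Cost of one comparison.** Consider a comparison of phase $n$ with a compatible leader $a$ and an undisplayed challenger $j$. Its probe costs $O(KLn^2)$ by Lemma A.2. Its duel, if run, has expected cost at most $2Kz_n/\gamma$ by Lemma A.1(b). We refine these crude bounds when $s\le\gamma/8$.

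Let $E$ be the event that all the $\hat\alpha_p$, $\hat\beta_p$ and $\hat\mu_b/K$, and the two frequencies of Step 3 if it is run, are within $s^3$ of their means. Since $ms^6\ge1/s$, Hoeffding's inequality gives
$$\mathbb P(E^c)\le(8K+4)e^{-2/s}.$$
On $E$, for all probed lists $b$ and all positions $p$,
$$\Delta_b\le\Delta_b^+\le\Delta_b+4Ks^3,\qquad\beta_p\le\beta_p^+\le\beta_p+3s,\qquad\alpha_p-4s\le y_p\le\alpha_p.$$
Let $\phi$ be the minimum found in Step 2, with $\phi=0$ if the probe fails there. Since $m\le2sn$, the regret of the probe on $E$ is at most
$$\phi\log A_n+O(K^2sn).\tag{5}$$

*Case $i\sim j$.* The lists $a^K$ and $b^K$ are optimal, so the duel costs nothing. If Step 3 is run, position $K$ is admissible, and on $E$ we get $\phi\le\phi_K\le4Ks$.

*Case $i\succ j$.* For every $p$,
$$\alpha_p-\beta_p=2\tilde\delta_{i,j}(a^p)\tilde\Delta_{i,j}(a^p)\ge2\gamma.$$
On $E$ this gives $y_p-\beta_p^+\ge2\gamma-7s\ge\gamma$, so all positions are admissible. The new frequencies are within $2s^3$ of the first estimates. Hence the probe succeeds and no duel is run. If $q$ attains the minimum defining $\Gamma_j^+(a)$, then
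$$\phi\le\phi_q\le2Ks+\frac{\Delta_{b^q}+4Ks^3}{\mathrm{kl}(\beta_q+3s,\ \alpha_q-4s)}.\tag{6}$$
The right-hand side tends to $\Gamma_j^+(a)$ as $s\to0$, including when $\alpha_q=1$.

Suppose now that $\alpha_q\le1-\omega$. For $0<x<y\le1-\omega$,
$$\partial_y\mathrm{kl}(x,y)\le\frac1\omega,\qquad-\partial_x\mathrm{kl}(x,y)\le\log\frac1{x\omega}\le\frac1{\sqrt{x\omega}}.$$
So the denominator in (6) differs from $\mathrm{kl}(\beta_q,\alpha_q)$ by at most $4s/\omega+2\sqrt{3s/\omega}\le8\sqrt s/\omega$. Both quantities are at least $2\gamma^2$. Therefore
$$\phi\le\Gamma_j^+(a)+O\Big(\frac{K\sqrt s}{\omega\gamma^4}\Big).\tag{7}$$

In both cases, the event $E^c$ adds at most $(8K+4)e^{-2/s}\big(O(KLn^2)+2Kz_n/\gamma\big)$ to the expected regret.

**Summation.** In a good phase, each item is the challenger in at most one probe and in at most one comparison between non-tied items. All other comparisons cost nothing. As in Appendix B.2, we charge each of these comparisons at its starting time. We use Lemma A.1(b) for displayed challengers and the bounds above for undisplayed ones.

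Since $\log A_n=(n-1)\log2+\log(16KL)$, we obtain for $s\le\gamma/8$
$$\mathbb E\big[(\text{regret of phase }n)\,\mathbf 1\{\text{phase }n\text{ is good}\}\big]\le(C^++e_n)(n-1)\log2,$$
with $e_n\to0$. When all click probabilities are at most $1-\omega$, the bounds (5) and (7) give $e_n\le n^{-1/16}\,\mathrm{poly}(L,1/\gamma,1/\omega)$.

Choose $n_1$ such that $s\le\gamma/8$ and $e_n\le\varepsilon$ for all $n\ge n_1$. Under the condition on $\omega$, it can be taken polynomial in $L$, $1/\gamma$, $1/\omega$ and $1/\varepsilon$. The regret then has three parts.

- Good phases with $n\ge n_1$ cost at most $(C^++\varepsilon)\log T$, by the summation of Appendix B.2.
- Good phases with $n<n_1$ cost $\mathrm{poly}(n_1,L,1/\gamma)$, by the crude bounds.
- A bad phase costs $O(KL^2\tau_n)$, since $n^2=O(\tau_n)$. By Lemma B.1, all bad phases together cost $\mathrm{poly}(L,1/\gamma)$. ∎

## D Results for the Usual Click Models

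### D.1 Proof of Corollary 5.3

Let $a\in\mathcal A_j$, and let $i=\mathrm{pred}_a(j)$ be at position $k$. Compatibility gives $\theta_i=\theta_j^+$. With $\kappa_{K+1}=0$, we have $\Delta_{(i,j)\circ a}=(\kappa_k-\kappa_{k+1})(\theta_i-\theta_j)$. By (1),
$$2I_{i,j}(a)\ge\frac{(\kappa_k+\kappa_{k+1})(\theta_i-\theta_j)^2}{2(\theta_i+\theta_j)}.$$
Hence $\Gamma_j(a)\le2(\theta_j^++\theta_j)/(\theta_j^+-\theta_j)$. Theorems 5.1 and 5.2 conclude. ∎

### D.2 Change of Measure

Let $N_a(T)$ be the number of displays of $a$ up to time $T$. For two problems $\nu,\lambda$ and any $[0,1]$-valued function $Z$ of the first $T$ iterations, Garivier et al. (2019) show that
$$\sum_a\mathbb E_\nu[N_a(T)]\,\mathrm{KL}(\nu_a,\lambda_a)\ge\mathrm{kl}(\mathbb E_\nu Z,\mathbb E_\lambda Z).$$

Suppose that $\nu$ and $\lambda$ have no common optimal list and that the algorithm is consistent on both. Take for $Z$ the fraction of iterations displaying a $\nu$-optimal list. Then $\mathbb E_\nu Z\to1$, and $\mathbb E_\lambda Z=o(T^{\zeta-1})$ for every $\zeta>0$. Since $\mathrm{kl}(x,y)\ge x\log(1/y)-\log2$,
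$$\liminf_{T\to\infty}\frac1{\log T}\sum_a\mathbb E_\nu[N_a(T)]\,\mathrm{KL}(\nu_a,\lambda_a)\ge1.\tag{8}$$

### D.3 Proof of Corollary 5.4

**Assumptions.** The reward $\mu_a=\sum_k\theta_{a_k}\prod_{l<k}(1-\xi\theta_{a_l})$ equals $\big(1-\prod_k(1-\xi\theta_{a_k})\big)/\xi$, or $\sum_k\theta_{a_k}$ if $\xi=0$. It does not depend on the order of the list. Replacing a displayed item $j$ by an undisplayed item $i$ changes it by
$$(\theta_i-\theta_j)\prod_{h\text{ displayed},\ h\ne j}(1-\xi\theta_h).\tag{9}$$
This gives Assumption 3.2.

Next, let $P_1$ be the product of the factors $1-\xi\theta_h$ over the items above both $i$ and $j$. Let $P_2$ be the product over the items between them, with $P_2=0$ if only one of the two is displayed. Then
$$2\tilde\delta_{i,j}\tilde\Delta_{i,j}=P_1(\theta_i-\theta_j)+P_1P_2\big[(1-\xi\theta_j)\theta_i-(1-\xi\theta_i)\theta_j\big]=P_1(1+P_2)(\theta_i-\theta_j).$$
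This gives Assumption 3.3.

**Upper bound.** Put $\Pi=\prod_{k<K}(1-\xi\theta_k)$ and let $a\in\mathcal A_j$. If $j$ is displayed, then $\Gamma_j^+(a)=0$. Otherwise $\theta_j<\theta_K$, and we take $p=1$. The list $a^1$ is optimal, $\alpha_1=\theta_K$, $\beta_1=\theta_j$, and $\Delta_{b^1}=\Pi(\theta_K-\theta_j)$ by (9). Theorem 5.2 gives the upper bound.

**Lower bound.** This is the classical argument. Fix $j$ with $\theta_j<\theta_K$, and obtain $\lambda$ by raising $\theta_j$ to some $\theta'\in(\theta_K,1)$. Every $\lambda$-optimal list displays $j$, and no $\nu$-optimal list does. By data processing,
$$\mathrm{KL}(\nu_a,\lambda_a)\le\mathbf 1\{a\text{ displays }j\}\,\mathrm{kl}(\theta_j,\theta').$$
Apply (8) and let $\theta'\downarrow\theta_K$. Item $j$ is displayed at least $(1-o(1))\log T/\mathrm{kl}(\theta_j,\theta_K)$ times in expectation.

In any list $a$, replace the items with $\theta_j<\theta_K$, one at a time, by missing items of $[K]$. By (9), each replacement gains at least $\Pi(\theta_K-\theta_j)$. Hence
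$$\Delta_a\ge\Pi\sum_{j\text{ displayed},\ \theta_j<\theta_K}(\theta_K-\theta_j).$$
Summing over the iterations concludes. ∎

## E Proof of Theorem 5.5

Fix $L=K$ and a small $x>0$. Below, $o(1)$ refers to $x\to0$. Recommendations are now permutations, and $a^*=(1,\dots,K)$ is even.

**The problem $\nu$.**

- Under $a^*$, all items are clicked with probability $\frac12+x^3$, and otherwise none is.
- Under an odd permutation, clicks are independent and item $i$ has click probability $\frac12+x\big(\frac{K+1}2-i\big)$.
- Under the other even permutations, which we call *costly*, clicks are independent and item $i$ has click probability $\frac{K+1-i}{4K}$.

The list $a^*$ is optimal. Odd lists have gap $Kx^3$, and costly lists have gap at least $K/4$.

Each pair $\{a,(i,j)\circ a\}$ contains one odd and one even list. For $i<j$, the mean of $c_i-c_j$ is $x(j-i)$ under the odd list. Under the even list it is 0 or $(j-i)/(4K)$. So the assumptions hold with $1\succ\dots\succ K$.

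We have $\tilde\delta_{k-1,k}(a^*)=\frac14+o(1)$ and $\tilde\Delta_{k-1,k}(a^*)=(2+o(1))x$. Pairs containing a costly list have $\tilde\Delta_{k-1,k}\ge1/(8K)$. For small $x$, the minimum in (2) is therefore attained at $a^*$, and
$$U=(1+o(1))K(K-1)x.$$

**The alternatives.** For $2\le k\le K$, let $b_k=(k-1,k)\circ a^*$. Obtain $\lambda^k$ from $\nu$ by two changes.

- In every costly list, exchange the click probabilities of items $k-1$ and $k$.
- In $b_k$, lower the click probability of item $k-1$ by $x/2$, and raise that of item $k$ by $x/2+2Kx^3$.

Then $b_k$ has reward $K/2+2Kx^3$ and is the unique optimal list. We check Assumption 3.3 for the order in which $k-1$ and $k$ are exchanged.

- In a pair containing a costly list, that list contributes at least $1/(4K)$ with the correct sign. The odd list contributes $o(1)$.
- The pair $\{a^*,b_k\}$ favors item $k$, since its click probability in $b_k$ now exceeds that of item $k-1$ by $2Kx^3$.
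- The other pairs containing $a^*$ are unchanged, and so is the order of the two items they compare.

Hence $\lambda^k$ is a strictly ordered problem of the class.

**Conclusion.** We have $\mathrm{KL}(\nu_{b_k},\lambda^k_{b_k})\le d$ for some $d=(1+o(1))x^2$, since two Bernoulli means near $\frac12$ each move by $(1+o(1))x/2$. On costly lists the divergence is at most a constant $M$ depending only on $K$. On all other lists it is zero.

Let $\eta_k$ and $\eta$ be the expected numbers of displays of $b_k$ and of costly lists under $\nu$, divided by $\log T$. By (8), $\liminf_T(d\eta_k+M\eta)\ge1$ for each $k$. For small $x$ we have $(K-1)Mx^3/d\le\frac14$, so
$$\frac{R(T)}{\log T}\ge Kx^3\sum_{k=2}^K\eta_k+\frac K4\eta\ge\frac{Kx^3}d\sum_{k=2}^K(d\eta_k+M\eta).$$
Thus
$$\liminf_{T\to\infty}\frac{R(T)}{\log T}\ge\frac{K(K-1)x^3}d=(1+o(1))\,U.$$
Taking $x$ small enough proves the theorem. ∎
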